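# Playing Coopetitive Polymatrix Games against Many No-Regret Opponents: Welfare Bounds on the Manipulation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coopetitive polymatrix games of Mahesh, Bishop, Dinh and Tran-Thanh, one player may pay to alter what her opponents earn from their interactions with her. The policies proposed for her there make the game dominance solvable. We ask how the cost of manipulation grows with the number $n$ of opponents, when the opponents are only assumed to have no regret.

Suppose that the opponents' payoffs are nonnegative and that their largest possible sum is $W$. We first prove that the manipulator can lead them to any pure profile at cost $2W+\epsilon$ per round, whatever the numbers of opponents and actions. The constant 2 is optimal. By contrast, there are games with many actions in which every dominance solvable policy for the chosen profile costs $\Omega(nW)$.

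We then show that, unless NP = RP, no polynomial-time algorithm finds a constant policy that does this at cost $O(W)$. Nevertheless, an adaptive policy that knows only $W$ and the target, and observes who deviates, achieves cost $(2+\epsilon)W$ with $O(n)$ operations per round.

Finally, we let up to $r$ opponents interact at a time. The worst-case ratio of cost to $W$ is exactly $r^r/(2(r-1)^{r-1})$ if every interaction pays a nonnegative amount, and $\Theta(r^2)$ if only each opponent's total payoff is nonnegative.

## 1 Introduction

In a coopetitive setting, agents gain by working together but are judged by who ends up ahead. Consider a platform and the firms that trade on it. The platform wants every firm to adopt its standard, while the firms may prefer partnerships among themselves. The platform can revise its own terms with each firm. It cannot touch their dealings with one another, or make one firm's terms depend on what another does. Whatever it spends comes out of its lead.

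Mahesh et al. [1] study situations of this kind as repeated polymatrix games. A *manipulator* pays to change the matrices that govern her opponents' payoffs against her, and chooses the changes so that elimination of dominated actions leaves a profile at which she wins. They treat two opponents and give examples in which the cost is small. They also note that the method extends to more players, with exponential running time. They do not bound what the extension costs.

Dominance has a built-in expense. It must outbid, for each opponent, the scenario that tempts him most, although these scenarios may be mutually exclusive. Even if the opponents can share only $W$ in a round, each may hope for a large part of it. *Must the manipulator pay once for each opponent, or does a constant multiple of $W$ control them all?*

Against no-regret opponents, a constant multiple suffices. Our contributions are the following, where the first three concern polymatrix games in which the opponents' payoffs are nonnegative.

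- We introduce *covering policies*, which enforce any pure target at cost $2W+\epsilon$ (Theorems 4.1 and 4.2). No policy improves the constant 2 in the worst case (Theorem 6.1). This gives an asymptotically tight sufficient condition for winning (Theorems 4.3 and 6.2).
- We show that the worst-case cost of dominance solvable policies is $\Theta(nW)$ when the number of actions is unrestricted (Theorem 7.1). In some games none of them wins, while a constant policy based on a cover does (Proposition 7.2).
- Constant policies of cost $O(W)$ cannot be found in polynomial time unless NP = RP (Theorem 4.4). We introduce *reweighting policies*, which achieve cost $(2+\epsilon)W$ efficiently, given $W$ and the identities of the deviators (Theorem 4.5).
- We extend the cost bound to interactions of higher order and to payoffs of either sign (Theorems 5.1 and 5.2).

### 1.1 Related Work

Play against no-regret learners without payments is studied in [2, 3]. With payments, Monderer and Tennenholtz [4] implement pure equilibria at no realized cost, and Zhang et al. [5] steer no-regret learners to equilibria with vanishing average payments. Both compensate a player when *others* deviate. Our manipulator lacks this instrument, and her target need not be an equilibrium.

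The closest precursor of our adaptive policy is due to Zhang, Lin, Chen and Sandholm [6]. They run a no-regret algorithm over payments to learn an agent's utility. To steer several agents in an unknown game, they use signals, payments contingent on others' actions, and a number of rounds polynomial in the number of action profiles. See [7] for incomplete information. Our policy uses neither signals nor contingent payments, and it never learns the game. Its number of off-target rounds is polynomial in $n$ and the total regret.

Payments that depend only on the recipient's action appear in contracting with externalities [8, 9]. Under complementarities, the optimal contracts there work by iterated dominance. We know of no earlier bound for such payments in general polymatrix games that is proportional to welfare and independent of the numbers of players and actions.

Several of our tools are borrowed. Summing regrets against one profile is the idea behind smoothness [10] and variational stability [11]. The resulting linear program resembles the one for the cost of stability [12]. We bound it using correlated rounding [13] with exponential clocks [14], and we update payments by multiplicative weights [15]. Lemma A.3 adapts an argument of Anshu, Ben-David and Kundu [16] on fractional block sensitivity. Its two-action case is essentially a result of Agarwal and Ben-David [17], which we extend to arbitrary action sets.

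## 2 Preliminaries

Player $0$ is the manipulator, and $[n]=\{1,\dots,n\}$ is the set of opponents. Each player has finitely many actions. In a polymatrix game, player $i$ receives $\sum_{j\ne i}A^{(i,j)}(a_i,a_j)$.

The manipulator selects a pure *target* $(a_0^*,a^*)$, where $a^*=(a_1^*,\dots,a_n^*)$. For a profile $a$ of the opponents, $u_i(a)$ denotes the original payoff of player $i$ at $(a_0^*,a)$. The game is *nonnegative* if $u_i(a)\ge0$ for all $i\in[n]$ and all $a$. The manipulator's own payoffs are unrestricted. We write
$$W=\max_a\sum_{i\in[n]}u_i(a),\qquad w=\max_{i\in[n]}\max_a u_i(a),\qquad S(a)=\{i\in[n]:a_i\neq a_i^*\}.$$

The manipulator may replace each matrix $A^{(i,0)}$ by a matrix $\hat A^{(i,0)}$. As in [1], she pays $\sum_i\|\hat A^{(i,0)}-A^{(i,0)}\|_\infty$, where the norm is the largest absolute entry.

Our policies use one kind of manipulation. To *offer the bonuses* $p\in\mathbb R^n_{\ge0}$, she plays $a_0^*$, adds $p_i/2$ to $A^{(i,0)}(a_i^*,a_0^*)$, and subtracts $p_i/2$ from the other entries of that column. Opponent $i$ then forgoes $p_i$ by deviating, and the cost is $\|p\|_1/2$. Our lower bounds allow arbitrary manipulations.

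## 3 Problem Setting

The game is repeated indefinitely. A *policy* chooses the manipulator's action and matrices in each round, possibly at random and depending on the past. It is *constant* if it always makes the same choice. We assume that each policy uses uniformly bounded matrices, so that no-regret play against it is possible.

In round $t$, let $c_t$ be the manipulation cost, $a^t$ the opponents' profile, and $u_{i,t}$ the manipulated payoff function of opponent $i$. Let $N_i(T)$ count the rounds $t\le T$ with $a_i^t\ne a_i^*$.

**Definition 1 (No-Regret Opponents).** The regret of opponent $i$ is
$$R_i(T)=\max_b\sum_{t\le T}\big[u_{i,t}(b,a^t_{-i})-u_{i,t}(a^t)\big].$$
The opponents are no-regret if, almost surely, $\limsup_T R_i(T)/T\le0$ for every $i$.

The opponents may coordinate with one another. If they randomize independently, using expected payoffs as in [1] changes the regret by $o(T)$ almost surely, by Azuma's inequality.

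**Definition 2 (Steering).** A policy *steers at cost $C$* if, against all no-regret opponents, almost surely the target is played in a fraction of rounds tending to 1 and $\limsup_T\frac1T\sum_{t\le T}c_t\le C$. The *steering cost* is the infimum of the achievable $C$.

**Winning the game.** Let $U_i(T)$ be the average payoff of player $i$ over $T$ rounds, net of costs for the manipulator. A policy *wins* if, against all no-regret opponents, almost surely
$$\liminf_T\big(U_0(T)-\max_{i\in[n]}U_i(T)\big)>0.$$
The manipulator *loses* a play if the corresponding upper limit is negative. Thus none of our results depends on how ties are treated.

## 4 Winning Policies

We first describe the idea. A no-regret opponent can keep deviating only if his deviations actually earn the bonus he forgoes. Adding this up over opponents, it is enough that in every profile the deviators together forgo more than they gain. Any one of them may still profit, so no action needs to be dominated.

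### 4.1 Designing Covers

The total gain of the deviators at $a$ is
$$G(a)=\sum_{i\in S(a)}\big[u_i(a)-u_i(a_i^*,a_{-i})\big].$$

**Definition 3 (Cover).** A cover is a vector $p\in\mathbb R^n_{\geq 0}$ with $\sum_{i\in S(a)}p_i\ge G(a)$ for all $a$. We write $\beta$ for the smallest value of $\|p\|_1$ over covers.

In a nonnegative game each single constraint can be met with total bonus $W$. However, there are exponentially many constraints, and they involve different sets of opponents. Meeting them all at once costs only a constant factor more.

**Theorem 4.1.** In every nonnegative polymatrix game, for every target, $\beta\le4W$.

### 4.2 Covering Policies

**Definition 4 (Covering Policy).** Given a minimum cover $p$ and $\epsilon>0$, the covering policy offers the bonuses $p_i+2\epsilon/n$ in every round.

**Theorem 4.2.** The covering policy steers at cost $\beta/2+\epsilon$, and makes $a^*$ the unique coarse correlated equilibrium among the opponents. In a nonnegative polymatrix game its cost is at most $2W+\epsilon$.

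This policy uses no feedback. Capping each bonus just above $w$ keeps any opponent from being enriched too much, which gives a condition for winning.

**Theorem 4.3.** In a nonnegative polymatrix game, if $u_0(a^*)>2W+\frac32w$, then some constant policy wins.

Cheap constant policies are hard to compute. This remains true if we accept any constant factor and are told $W$ approximately.

**Theorem 4.4.** Fix $K>2$. Consider inputs consisting of a nonnegative rational polymatrix game, a target, and a number $\bar W>0$ with $\bar W/2\le W\le\bar W$. Unless NP = RP, no polynomial-time algorithm outputs, for every such input, a constant policy that steers at cost $K\bar W$.

### 4.3 Reweighting Policies

The manipulator can avoid this computation by moving her budget towards those who have deviated most. For this she must observe which opponents played their target actions. This is more feedback than in [1], where she sees her own payoff.

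**Definition 5 (Reweighting Policy).** Given $\bar\beta>0$ and $0<\eta\le\frac12$, put $B=(1+\eta)\bar\beta$. In round $t$, the reweighting policy offers the bonuses
$$p_i^t=B\,\frac{(1+\eta)^{N_i(t-1)}}{\sum_j(1+\eta)^{N_j(t-1)}}.$$

Each round takes $O(n)$ arithmetic operations and uses no entry of any payoff matrix.

**Theorem 4.5.** If $\bar\beta\ge\beta$, then on every play of the reweighting policy and for every $T$,
$$\max_iN_i(T)\le\frac{4}{\eta\bar\beta}\sum_iR_i(T)+\frac{6\ln n}{\eta^2}.$$
Hence the policy steers at cost $B/2$, and it wins if $u_0(a^*)>B+w$. In a nonnegative polymatrix game with a known positive bound $\bar W\ge W$, the choice $\bar\beta=4\bar W$ gives cost $2(1+\eta)\bar W$.

## 5 Additional Classes of Games

The guarantees in terms of $\beta$ in Theorems 4.2 and 4.5 hold however the opponents interact with one another. To treat other games, it is therefore enough to bound $\beta$.

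### 5.1 Interactions of Higher Order

**Definition 6 (Order of a Game).** A game has order $r$ if each $u_i$, $i\in[n]$, is a sum of terms $f_{i,e}(a_e)$, where $i\in e\subseteq[n]$ and $|e|\le r$. It is *termwise nonnegative* if these terms can be chosen nonnegative.

The manipulator's instrument is unchanged. Polymatrix games have order 2. For $r\ge2$, put $\kappa_r=r^r/(r-1)^{r-1}$, so that $\kappa_2=4$ and $\kappa_r<er$.

**Theorem 5.1.** Consider a game of order $r\ge2$ and any target.

(a) If the game is termwise nonnegative, then $\beta\le\kappa_rW$.

(b) If the game is nonnegative, then $\beta\le\frac{\pi^2}{4}r^2W$.

### 5.2 Payoffs of Either Sign

Shifting each payoff to make it nonnegative can inflate the welfare greatly. A better measure of the stakes is $\Lambda=\max_a\sum_{i\in[n]}|u_i(a)|$.

**Theorem 5.2.** In every polymatrix game, for every target, $\beta\le12\pi^2\Lambda$. The steering cost is therefore at most $6\pi^2\Lambda$.

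## 6 Free-Riding Games

Our first examples show that the bounds for nonnegative games are tight. The manipulator has one action. Each of $n\ge2$ opponents either contributes ($a_i=0$) or free-rides ($a_i=1$), and the target is that all contribute. With $s=\sum_ja_j$, the payoffs are
$$u_i(a)=a_i\,q(s),$$
where $q$ is a polynomial that is nonnegative on $\{1,\dots,n\}$.

### 6.1 The Cost of Steering

**Theorem 6.1.** Fix $r\ge2$.

(a) For $q(s)=(n-s)^{r-1}$, the game is termwise nonnegative of order $r$, and its steering cost is at least $(1-1/n)^{r-1}\kappa_rW/2$. For $r=2$ it is a polymatrix game with steering cost at least $2(1-1/n)W$.

(b) For a suitable $q$, the game is nonnegative of order $r$, and its steering cost is at least $(1-o(1))r^2W/2$ as $n\to\infty$.

### 6.2 When the Manipulator Cannot Win

**Theorem 6.2.** Let $n\geq 3$ be odd, $q(s)=n-s$ and $u_0(a)=V-ns$. If $V<2W-w$, then under every policy the manipulator loses every play on which the opponents have no regret.

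Here $u_0(a^*)=V$ and $w/W=4/(n+1)$. So the threshold in Theorem 4.3 is asymptotically exact.

## 7 The Partnership Game

We now compare our policies with dominance. The next definition includes both types of dominance solvable policy in [1].

**Definition 7 (Dominance Solvable Policy).** A constant policy is dominance solvable if, with the manipulator's action fixed, iterated elimination of strictly dominated actions leaves a single profile. Domination by mixed strategies is allowed.

In the partnership game, the manipulator has one action. Each of $n\ge2$ firms either adopts her standard $*$, which is the target, or picks a design in $\mathbb Z_\ell$. Compatibility is described by offsets $\sigma_{ij}=-\sigma_{ji}\in\mathbb Z_\ell$. Firms $i$ and $j$ are partners if both pick designs and $a_j-a_i=\sigma_{ij}$. Each firm earns 1 per partner. The target is a Nash equilibrium, but every design would earn $n-1$ if the other firms accommodated it.

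### 7.1 The Cost of Dominance

**Theorem 7.1.** In a nonnegative polymatrix game with at most $k$ actions per opponent, for every $\epsilon>0$, some dominance solvable policy for the target costs at most $\min\{n/2,2k\}W+\epsilon$. Conversely, the offsets of the partnership game can be chosen so that every dominance solvable policy for the target costs more than

(a) $(n-1)W/16$, if $\ell=n^2$;

(b) $\ell W/64$, if $\ell\ge2$ and $n\ge\ell\ln\ell$.

### 7.2 Winning Strategy for a Manipulator

**Proposition 7.2.** Take $n\ge42$, the game constructed for Theorem 7.1(a), and $u_0(a)=10n-11n|S(a)|$. Then some constant policy wins, but every dominance solvable policy loses against some no-regret opponents.

By Theorem 7.1, dominance can cost much more than $W$ in a nonnegative polymatrix game only if there are many actions. With payoffs of either sign, two actions suffice.

**Proposition 7.3.** For every power of two $n\ge2$, there is a polymatrix game with two actions per opponent in which every dominance solvable policy for the target costs more than $\sqrt n\,\Lambda/16$.

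## 8 Conclusions and Further Work

In nonnegative polymatrix games, the worst-case cost of controlling no-regret opponents is twice their maximum welfare, however many they are. Insisting on dominance can cost an extra factor of order $n$. Insisting on a constant policy makes the bound computationally hard to attain, while a simple adaptive policy attains it.

These are worst-case bounds, and a particular game may be much cheaper to steer. We have not determined the best constant for nonnegative games of order $r\ge3$, which lies between $r^2/2$ and $\pi^2r^2/8$, or the best constant in Theorem 5.2. The targets in Section 6 are not equilibria, so the best constant for equilibrium targets also remains open.

## References

[1] S. Mahesh, N. Bishop, L. C. Dinh, L. Tran-Thanh. Playing coopetitive polymatrix games with small manipulation cost. arXiv:2110.13532, 2021.

[2] Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.

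[3] M. D'Andrea. Playing against no-regret players. arXiv:2202.09364, 2022.

[4] D. Monderer, M. Tennenholtz. k-Implementation. *J. Artificial Intelligence Research* 21, 2004.

[5] B. H. Zhang, G. Farina, I. Anagnostides, et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

[6] B. H. Zhang, T. Lin, Y. Chen, T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.

[7] A. E. Yorulmaz, T. Başar. Learning and steering in incomplete-information games. arXiv:2611.07589, 2026.

[8] I. Segal. Coordination and discrimination in contracting with externalities: divide and conquer? *J. Economic Theory* 113, 2003.

[9] S. Bernstein, E. Winter. Contracting with heterogeneous externalities. *AEJ: Microeconomics* 4, 2012.

[10] T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM* 62, 2015.

[11] P. Mertikopoulos, Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming* 173, 2019.

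[12] Y. Bachrach, E. Elkind, R. Meir, et al. The cost of stability in coalitional games. *SAGT*, 2009.

[13] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49, 2002.

[14] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.

[15] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Computer and System Sciences* 55, 1997.

[16] A. Anshu, S. Ben-David, S. Kundu. On query-to-communication lifting for adversary bounds. arXiv:2012.03415, 2020.

[17] A. Agarwal, S. Ben-David. Oracle separations for the quantum-classical polynomial hierarchy. arXiv:2410.19062, 2024.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

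[19] R. Raz. A parallel repetition theorem. *SIAM J. Computing* 27, 1998.

[20] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.

## A Proofs

Write $p(S)=\sum_{i\in S}p_i$ and $S_t=S(a^t)$. A *packing* is a family of weights $\lambda_a\ge0$, indexed by the profiles $a\ne a^*$, such that $\sum_{a:\,i\in S(a)}\lambda_a\le1$ for every $i$. By linear programming duality,
$$\beta=\max_{\lambda\text{ a packing}}\ \sum_a\lambda_aG(a).\tag{1}$$
Put $F(a)=\sum_{i\in S(a)}u_i(a)$. In a nonnegative game, $G\le F$ and $0\le F\le W$.

If the bonuses $p^t$ are offered in round $t$, then comparing each opponent's play with his target action gives
$$\sum_iR_i(T)\ge\sum_{t\le T}\big[p^t(S_t)-G(a^t)\big].\tag{2}$$

**Lemma A.1.** A nonnegative polymatrix game is termwise nonnegative of order 2.

*Proof.* The minimum of $u_i(a_i,\cdot)$ can be taken separately in each other opponent's action. Therefore
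$$u_i(a)=\min_{b_{-i}}u_i(a_i,b_{-i})+\sum_{j\in[n]\setminus\{i\}}\Big[A^{(i,j)}(a_i,a_j)-\min_bA^{(i,j)}(a_i,b)\Big].$$
Every term is nonnegative. ∎

**Lemma A.2.** In a termwise nonnegative game of order $r\ge2$, every packing satisfies $\sum_a\lambda_aF(a)\le\kappa_rW$.

*Proof.* We merge the packing into a single random profile $X$. Give each profile $a$ with $\lambda_a>0$ an independent clock, which rings at an exponentially distributed time with rate $\lambda_a$. Opponent $i$ *hears* this clock if $i\in S(a)$. The clocks that he hears have total rate at most 1.

Let $\tau=\ln\frac r{r-1}$. If the first clock that $i$ hears is that of $a$, and it rings by time $\tau$, then $i$ *follows* $a$ and we set $X_i=a_i$. If he hears nothing by time $\tau$, we set $X_i=a_i^*$.

Fix a term $f_{i,e}$ and a profile $a$ with $i\in S(a)$ and $\lambda_a>0$. Let $E_a$ be the event that $i$ follows $a$ and that, by time $\tau$, no member of $e\setminus\{i\}$ hears any clock other than that of $a$. On $E_a$, the members of $e\cap S(a)$ follow $a$ and the other members of $e$ play their target actions. Hence $X_e=a_e$.

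Suppose the clock of $a$ rings at time $s\le\tau$. Then $E_a$ requires other clocks of total rate at most $1-\lambda_a$ to be silent until $s$, and other clocks of total rate at most $r-1$ to be silent until $\tau$. Any overlap between these two groups only increases the probability. Thus
$$\mathbb P(E_a)\ge\int_0^\tau\lambda_ae^{-\lambda_as}\,e^{-(1-\lambda_a)s}\,e^{-(r-1)\tau}\,ds=\lambda_a(1-e^{-\tau})e^{-(r-1)\tau}=\frac{\lambda_a}{\kappa_r}.$$

For a fixed term the events $E_a$ are disjoint, because $i$ follows at most one profile. Since $f_{i,e}\ge0$,
$$\mathbb E f_{i,e}(X_e)\ge\frac1{\kappa_r}\sum_{a:\,i\in S(a)}\lambda_af_{i,e}(a_e).$$
Summing over $i$ and $e$ gives $W\ge\mathbb E\sum_iu_i(X)\ge\kappa_r^{-1}\sum_a\lambda_aF(a)$. ∎

*Proof of Theorem 4.1.* Combine (1), the inequality $G\le F$, and Lemmas A.1 and A.2 with $\kappa_2=4$. ∎

*Proof of Theorem 4.2.* The cost in each round is $\beta/2+\epsilon$. By (2) and the definition of a cover,
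$$\sum_iR_i(T)\ge\frac{2\epsilon}n\sum_iN_i(T),$$
so the policy steers. Summing the incentive constraints of a coarse correlated equilibrium in the same way gives $\mathbb E|S(a)|\le0$. Such an equilibrium exists, so it is the point mass at $a^*$. The last claim follows from Theorem 4.1. ∎

*Proof of Theorem 4.3.* Take a minimum cover $p$ and offer $p_i'=\min\{p_i,w\}+\delta$, where $\delta>0$. Let $I=\{i:p_i>w\}$.

An opponent in $I$ loses at least $\delta$ from each deviation, compared with his target action. So only $o(T)$ rounds have $S_t\cap I\ne\emptyset$. In these rounds the summand in (2) is at least $-W$. In all other rounds it is at least $\delta|S_t|$. Hence the policy steers.

The manipulator's limiting payoff is at least $u_0(a^*)-2W-n\delta/2$. Each opponent's is at most $w+(w+\delta)/2$. She wins when $\delta$ is small enough. ∎

*Proof of Theorem 4.4.* We use two published results.

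- *Label cover* [18, 19]. For every $\delta>0$ there are a finite label set and a polynomial-time map from Boolean formulas to bipartite graphs with at least one edge, each edge carrying a constraint on the labels of its ends. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a $\delta$ fraction of them.
- *Unique solutions* [20]. If a polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one, then NP = RP.

Suppose the algorithm in the theorem exists. Put $L=\lceil8K\rceil$ and $\delta=1/(2L)$. Consider a list of at most $2L$ formulas, exactly one of which is satisfiable. We show how to shorten it to at most $L$ formulas while keeping that one.

Take the disjoint union of their label cover graphs. Make each vertex an opponent, whose actions are the labels and a target action $*$ that satisfies no edge. In a graph with $m$ edges, each satisfied edge pays $1/m$ to both of its ends. The manipulator has one action, and all other payoffs are zero. Then
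$$2\le W\le2+2(2L-1)\delta\le4.$$
Run the algorithm with $\bar W=4$. It returns a constant policy of cost at most $4K$, which adds some amount $\Delta_i(a_i)$ to the payoff of each opponent $i$.

The manipulated game has an exact potential: the sum over graphs of the fraction of satisfied edges, plus $\sum_i\Delta_i(a_i)$. Every maximizer of the potential is a pure Nash equilibrium, and opponents who repeat it have no regret. Since the policy steers, the target is the only maximizer.

Let $c$ be the cost spent on the vertices of the satisfiable graph. Moving these vertices from $*$ to a satisfying labelling changes the potential by at least $1-2c$. Therefore $c>1/2$. Fewer than $8K\le L$ graphs can each receive more than $1/2$, and we keep exactly these.

Now let $\varphi$ have exactly one satisfying assignment. Maintain at most $L$ distinct prefixes of equal length, one of which is a prefix of that assignment. Extend each by one bit in both ways. Exactly one of the resulting restrictions of $\varphi$ is satisfiable, so the procedure above reduces the list to at most $L$ again. When the assignments are complete, test each one. This takes polynomial time, so NP = RP. ∎

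*Proof of Theorem 4.5.* Put $N=\max_iN_i(T)$ and $Z_t=\sum_i(1+\eta)^{N_i(t)}$. Then $Z_0=n$ and $Z_t/Z_{t-1}=1+\eta\,p^t(S_t)/B$. Hence
$$N\eta\Big(1-\frac\eta2\Big)\le N\ln(1+\eta)\le\ln Z_T\le\ln n+\frac\eta B\sum_{t\le T}p^t(S_t).$$
If $p$ is a minimum cover, then $\sum_{t\le T}G(a^t)\le\sum_ip_iN_i(T)\le\bar\beta N$. Substituting both bounds into (2), and using $\eta\le\frac12$,
$$\sum_iR_i(T)\ge\Big[(1+\eta)\Big(1-\frac\eta2\Big)-1\Big]\bar\beta N-\frac B\eta\ln n\ge\frac{\eta\bar\beta}4N-\frac{3\bar\beta}{2\eta}\ln n.$$
This rearranges to the stated inequality, which implies steering. The manipulator's average payoff then tends to $u_0(a^*)-B/2$, while no opponent ever receives more than $w+B/2$. The last claim follows from Theorem 4.1. ∎

Below, $T_d$ is the Chebyshev polynomial defined by $T_d(\cos\theta)=\cos d\theta$. We also use Markov's inequality for polynomials: if $h$ has degree at most $d$ and maps $[0,1]$ into an interval of length $\omega$, then $|h'(0)|\le d^2\omega$.

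**Lemma A.3.** Let $f$ be a sum of real functions, each depending on the actions of at most $r$ opponents, and suppose $f(a^*)=0$. Then every packing satisfies
$$\sum_a\lambda_af(a)\le\frac{\pi^2}4r^2(\max f-\min f).$$

*Proof.* The packings form a polytope with rational vertices, so we may assume that $\lambda$ is rational. Let $N$ be a common denominator. Form a list $b^1,\dots,b^M$ in which each profile $a$ appears $N\lambda_a$ times. Each set $I_i=\{m:i\in S(b^m)\}$ has at most $N$ elements.

Put $D=\lceil\frac\pi2\sqrt N\rceil$ and
$$Q(s)=\tfrac12\Big[1-T_D\Big(1-2s\sin^2\frac\pi{2D}\Big)\Big].$$
Then $Q(0)=0$ and $Q(1)=1$. Since $N\sin^2\frac\pi{2D}\le1$, we have $0\le Q\le1$ on $[0,N]$. The quotient $P(s)=Q(s)/s$ is a polynomial of degree $D-1$.

Given $y\in\{0,1\}^M$, put $s_i=\sum_{m\in I_i}y_m$. Independently for each opponent $i$, select index $m\in I_i$ with probability $y_mP(s_i)$ and set $X_i=b_i^m$. These probabilities are nonnegative and sum to $Q(s_i)\le1$. With the remaining probability, set $X_i=a_i^*$. Let $H(y)=\mathbb Ef(X)$.

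Each of the probabilities is a polynomial in $y$ of degree at most $D$. By independence and the form of $f$, the function $H$ agrees on $\{0,1\}^M$ with a polynomial of degree at most $rD$. If $y=0$ then $X=a^*$, so $H(0)=0$. If $y$ is the $m$-th unit vector then $X=b^m$, because $P(1)=1$.

Let $h(z)$ be the mean of $H(y)$ when the bits of $y$ are independent and equal to 1 with probability $z$. Then $h$ is a polynomial of degree at most $rD$ that maps $[0,1]$ into $[\min f,\max f]$. Markov's inequality gives
$$N\sum_a\lambda_af(a)=\sum_mf(b^m)=h'(0)\le r^2D^2(\max f-\min f).$$
Let $N\to\infty$ through common denominators. Then $D^2/N\to\pi^2/4$, which proves the lemma. ∎

*Proof of Theorem 5.1.* Use (1) and $G\le F$. Part (a) is then Lemma A.2. For part (b), multiplying $f_{i,e}$ by the indicator of $a_i\ne a_i^*$ introduces no new variable, because $i\in e$. So Lemma A.3 applies to $F$, whose values lie in $[0,W]$. ∎

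*Proof of Theorem 5.2.* Fix $a$. Let $Z$ be a uniformly random subset of $S(a)$, and obtain $X$ from $a$ by returning the members of $Z$ to their target actions. Given $i\in Z$, each other opponent $j$ plays $a_j$ or $a_j^*$ with equal probability. Since payoffs are sums of pairwise terms,
$$\mathbb E\sum_{i\in Z}u_i(X)=\frac14\sum_{i\in S(a)}\big[u_i(a_i^*,a_{-i})+u_i(a^*)\big].$$
It follows that $\big|\sum_{i\in S(a)}u_i(a_i^*,a_{-i})\big|\le5\Lambda$, and so $|G(a)|\le6\Lambda$.

The function $G$ vanishes at $a^*$ and is a sum of terms involving at most two opponents. Lemma A.3 and (1) give $\beta\le12\pi^2\Lambda$, and Theorem 4.2 gives the cost bound. ∎

*Proof of Theorem 6.1.* Let $d_{i,t}$ be the norm of the change to $A^{(i,0)}$ in round $t$, and let $s_t=|S_t|$. Comparing with permanent free-riding,
$$R_i(T)\ge\sum_{t\le T:\ a_i^t=0}\big[q(s_t+1)-2d_{i,t}\big].$$
Summing over $i$ gives
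$$2\sum_{t\le T}c_t\ge\sum_{t\le T}(n-s_t)\,q(s_t+1)-\sum_iR_i(T).\tag{3}$$
If the policy steers, then $s_t=0$ in all but $o(T)$ rounds. The steering cost is therefore at least $nq(1)/2$. The welfare of a profile with $s$ free-riders is $sq(s)$.

(a) Here $u_i(a)=a_i\big(\sum_{j\ne i}(1-a_j)\big)^{r-1}$, which expands into nonnegative terms of order at most $r$. Maximizing $s(n-s)^{r-1}$ over $[0,n]$ gives $W\le n^r/\kappa_r$. Since $nq(1)=n(n-1)^{r-1}$, the claim follows.

(b) Take $q(s)=[1-T_r(1-2s/n)]/(2s)$. This is a polynomial of degree $r-1$, so the game has order $r$. We have $0\le sq(s)\le1$ on $[0,n]$, so the game is nonnegative and $W\le1$. Finally, $nq(1)\to T_r'(1)=r^2$. ∎

*Proof of Theorem 6.2.* Here $W=(n^2-1)/4$ and $w=n-1$, so $2W-w=(n-1)^2/2$. Let $\bar c$ and $\bar s$ be the averages of $c_t$ and $s_t$ over $T$ rounds. Since $(n-s)(n-s-1)\ge n(n-1)-2ns$, inequality (3) gives
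$$\bar c\ge\frac{n(n-1)}2-n\bar s-o(1).$$
The original payoffs are nonnegative, so $\sum_{i\in[n]}U_i(T)\ge-\bar c$. Therefore
$$U_0(T)-\max_{i\in[n]}U_i(T)\le V-n\bar s-\Big(1-\frac1n\Big)\bar c\le V-\frac{(n-1)^2}2+o(1).$$
The upper limit is negative when $V<2W-w$. ∎

*Proof of Theorem 7.1.* For the upper bound, let $w_i=\max_au_i(a)$, attained at the profile $b^i$. Any bonus above $w_i$ makes $a_i^*$ strictly dominant. So it suffices to show that $\sum_iw_i\le\min\{n,4k\}W$.

The bound $nW$ is immediate. For the other, let each opponent $j$ independently play $b_j^j$ with probability $\frac12$ and a uniformly random action otherwise. For $j\ne i$, the pair $(i,j)$ plays $(b_i^i,b_j^i)$ with probability at least $1/(4k)$. By Lemma A.1, opponent $i$ earns at least $w_i/(4k)$ in expectation. Summing over $i$ gives the bound.

For the lower bounds, we first show that, for any offsets, a dominance solvable policy for the target costs more than $n(n-1)/4$. Number the firms so that the norms of the changes to their matrices satisfy $d_1\le\dots\le d_n$. Fix $s\in[n]$, and consider the first step at which some firm $i\le s$ has a design $v$ eliminated.

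Target actions are never eliminated. So, just before this step, the other firms $j\le s$ can still play $v+\sigma_{ij}$, and the firms $j>s$ can play $*$. Against this profile, and before manipulation, $v$ earns $s-1$ and every other action of $i$ earns 0. A strictly dominated action cannot be a best response, so $2d_s\ge2d_i>s-1$. Summing over $s$ proves the claim.

It remains to choose offsets for which $W$ is small. Draw $\sigma_{ij}$, $i<j$, independently and uniformly. Replacing $*$ by a design destroys no partnership, so we need only consider profiles in $\mathbb Z_\ell^n$. At a fixed such profile, pairs are partners independently with probability $1/\ell$. The probability that some profile has at least $m$ partnerships is at most
$$\ell^n\binom{n(n-1)/2}{m}\ell^{-m}\le\ell^n\Big(\frac{en^2}{2m\ell}\Big)^m.$$

(a) With $\ell=n^2$ and $m=2n$, this bound is $(e/4)^{2n}<1$. So some offsets give $W<4n$, and then $n(n-1)/4>(n-1)W/16$.

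(b) With $m=\lceil4n^2/\ell\rceil$, the bound is at most $\ell^ne^{-m}\le e^{n(\ln\ell-4n/\ell)}<1$. So some offsets give $W<8n^2/\ell$, and then $n(n-1)/4\ge n^2/8>\ell W/64$. ∎

*Proof of Proposition 7.2.* We have $W<4n$ and $w=n-1$, so $2W+\frac32w<10n$. Theorem 4.3 gives a winning constant policy.

Consider a dominance solvable policy of cost $c$. Its surviving profile is a Nash equilibrium among the opponents, so they have no regret if they repeat it. Their mean payoff is at least $-c/n$.

If that profile is not the target, the manipulator receives at most $-n-c$ and loses. If it is the target, then $c>n(n-1)/4$ by the preceding proof. Her lead is then at most
$$10n-\Big(1-\frac1n\Big)c<10n-\frac{(n-1)^2}4,$$
which is negative for $n\ge42$. ∎

*Proof of Proposition 7.3.* Index the opponents by binary vectors of length $\log_2n$. Put $J_{ij}=(-1)^{i\cdot j}$ for $i\ne j$, and $J_{ii}=0$. This is a symmetric Hadamard matrix with its diagonal removed, so its operator norm is at most $\sqrt n+1$. The full matrix has $n(n+1)/2$ entries equal to 1, of which $n/2$ lie on the diagonal. Hence $n^2/4$ unordered pairs have $J_{ij}=1$.

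Give the manipulator one action. Give each opponent the actions $\{0,1\}$, the target 0, and the payoff $u_i(a)=a_i(Ja)_i$. By the Cauchy–Schwarz inequality, $\Lambda\le n(\sqrt n+1)\le2n^{3/2}$.

Order the opponents by the time at which their action 1 is eliminated, breaking ties arbitrarily. When this happens for $i$, it is still possible for exactly the later opponents $j$ with $J_{ij}=1$ to play 1. So the norm of the change to his matrix exceeds half their number. Summing over $i$, the cost exceeds $n^2/8\ge\sqrt n\,\Lambda/16$. ∎
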